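\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\hat{\boldsymbol{\theta}}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality of Efficient Bandit Clustering}
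\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Efficient Bandit Clustering algorithm (EBC) of Chandran, Reddy and Bhashyam, which groups vector-parametric arms at a fixed confidence using one gradient step per sample. We give a short, self-contained proof of their main theorem, the asymptotic optimality of EBC, with the same algorithm, class of distributions and constant. The proof compares a run with one alternative instance at a time, so the arm pull proportions need not be shown to converge. We also examine their companion claim that EBC errs with probability at most $\delta$. For exponential families and a small threshold parameter, we derive it with the threshold unchanged from the inequalities of Jensen and Ville. For the full class of distributions, we show that this claim is false.
\end{abstract}

\section{Introduction}
In Bandit Clustering (BC), a learner samples one of $M$ arms at a time until it can partition the arms with a prescribed confidence. The case in which all arms of a cluster share a distribution is treated in \cite{yang}, and Gaussian arms that may differ within a cluster are treated in \cite{online}. For general vector-parametric arms, Chandran, Reddy and Bhashyam \cite{ebc} introduced EBC. Their main theorem \cite[Theorem~3]{ebc} says that its expected stopping time attains the slope of the lower bound, up to a term set by a threshold parameter $\epsilon$. The proof rests on ten lemmas. It establishes joint continuity of the objective in the lower bound, convergence of the averaged iterates to the set of maximizers, and convergence of the arm pull proportions through over-sampled arms. It ends with a Lambert-$W$ bound.

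The arguments closest to ours are those of M\'enard \cite{menard} and Degenne, Koolen and M\'enard \cite{dkm}. The idea of bounding the test statistic through regret and tracking is theirs. Their theorems concern other sampling rules and Gaussian or one-parameter exponential arms, and do not cover EBC. Their proofs use exponential concentration on events indexed by a horizon, together with either a regularity result for the objective \cite{menard} or a separate count of the rounds with a wrong answer \cite{dkm}. We replace these steps by one condition on the KL-divergences, which holds after a random time of finite mean and itself forces the estimated clusters to be correct. Random times of this kind are also used in \cite{ebc,mt}.

This paper makes three contributions. 1) We prove the main theorem of \cite{ebc}, and almost sure termination, by taking the expectation of a deterministic bound on the stopping time (Theorem~\ref{thm:main}). 2) For exponential families and small $\epsilon$, we prove the error bound of \cite[Theorem~2]{ebc} without a Laplace approximation (Theorem~\ref{thm:pc}). 3) We show that this error bound fails in the generality stated in \cite{ebc}, so some restriction is unavoidable (Theorem~\ref{thm:false}).

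The technical appendix contains all proofs. They use no result of the papers above.

\section{Problem Setup}
Arm $m\in[M]$ produces i.i.d.\ samples $X_1^{(m)},X_2^{(m)},\dots$ with density $P_m(\cdot\mid\bt_m)$, independently of the other arms, and its $n$th pull reveals $X_n^{(m)}$. The unknown instance is $\bt=[\bt_1,\dots,\bt_M]\in\Theta^M$, where $\Theta\subset\mathbb{R}^d$ is a known compact convex set of volume $|\Theta|>0$. Given $1<K<M$, let $\mathcal{C}(\bt)$ be the partition of $[M]$ into $K$ clusters obtained by single linkage on $\bt_1,\dots,\bt_M$, with a fixed rule for ties.

\begin{definition}
An algorithm with stopping time $\tau_\delta$ is $\delta$-Probably Correct ($\delta$-PC) if $\tau_\delta<\infty$ almost surely and its output differs from $\mathcal{C}(\bt)$ with probability at most $\delta$.
\end{definition}

Write $H_m(x,\br)=-\nabla_{\br}^2\log P_m(x\mid\br)$. We work under the assumptions of \cite{ebc}.
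\begin{enumerate}
\item The map $\br\mapsto\log P_m(x\mid\br)$ is concave and twice differentiable on $\Theta$.
\item The score $\nabla\log P_m(X_1^{(m)}\mid\bt_m)$ has a finite third absolute moment.
\item $\mathcal{I}_m(\br)=\E_{X\sim P_m(\cdot\mid\br)}[\lambda_{\max}(H_m(X,\br))]$ is bounded on $\Theta$.
\item $\lambda_{\min}(H_m(x,\br))\ge\sigma^2>0$ for all $x$ and $\br$.
\item The KL-divergence $D_m(\br,\br')$ of $P_m(\cdot\mid\br)$ from $P_m(\cdot\mid\br')$ is uniformly continuous on $\Theta^2$.
\end{enumerate}
Two points left implicit in \cite{ebc} are spelled out here. Concavity presupposes a convex domain, and the proof there uses Assumption~3 in the form $\max_\Theta\mathcal{I}_m<\infty$. Our proof of Theorem~\ref{thm:main} also applies to a non-convex $\Theta$ if the assumptions hold on its convex hull.

\section{Lower bound}
Let $\mathcal{P}_M$ be the probability simplex, and let $\Alt(\bt)=\{\bl\in\Theta^M:\mathcal{C}(\bl)\ne\mathcal{C}(\bt)\}$. Collect the divergences between two instances in the vector $\bD(\bt,\bl)=[D_m(\bt_m,\bl_m)]_{m\in[M]}$, and put
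\[
\psi(\bw,\bt)=\inf_{\bl\in\Alt(\bt)}\ip{\bw}{\bD(\bt,\bl)}.
\]
An infimum of linear functions is upper semicontinuous, so $\psi(\cdot,\bt)$ has a maximizer $\bw^*\in\mathcal{P}_M$. We write $\psi^*=\psi(\bw^*,\bt)$. Every $\delta$-PC algorithm has $\liminf_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\ge1/\psi^*$ \cite[Theorem~1]{ebc}. This bound serves only as the benchmark for Theorem~\ref{thm:main}.

\section{EBC and its performance analysis}
We recall the three rules of EBC, stating our lemmas along the way.

\noindent\textbf{Sampling rule:}
Let $N_m(t)$ count the pulls of arm $m$ up to time $t$. Let $\hbt_m(t)$ maximize over $\Theta$ the log-likelihood $\ell_{m,t}$ of those samples. Start from any $\bw(0)\in\mathcal{P}_M$ and put $\bS(t)=\sum_{s=1}^t\bw(s)$.

If $\min_mN_m(t)<\sqrt{t/M}$, then pull $t+1$ is \emph{forced} and goes to a least sampled arm. Otherwise it goes to an arm minimizing $N_m(t)-S_m(t)$. After pull $t$, EBC finds a minimizer $\bl(t)$ of $\ip{\bw(t-1)}{\bD(\hbt(t),\cdot)}$ on the closure of $\Alt(\hbt(t))$ and sets
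\[
\bg_t=\bD(\hbt(t),\bl(t)),\quad \bw(t)=\Pi\big(\bw(t-1)+\alpha_t\bg_t\big),
\]
where $\Pi$ is the Euclidean projection onto $\mathcal{P}_M$. In \cite[proof of Lemma~7]{ebc}, the step size is proportional to $t^{-1/2}$. We allow any deterministic non-increasing sequence with $\alpha_t\to0$ and $t\alpha_t\to\infty$.

Our first lemma is a variant of the tracking lemmas in \cite{gk}.

\begin{lemma}\label{lem:count}
For all $t$ and $m$, (a) $t\le M(N_m(t)+1)^2$, and (b) $N_m(t)\ge S_m(t)-M(\sqrt t+1)$.
\end{lemma}

The sampling rule does not involve $\delta$, so we let it continue forever and call a realization a \emph{run}.

\begin{definition}
An integer $T\ge M$ is a $\gamma$-settling time of a run for the instance $\bt$ if, for all $t>T$ and all $\bl\in\Theta^M$,
\begin{equation}\label{eq:settle}
\|\bD(\hbt(t),\bl)-\bD(\bt,\bl)\|_\infty\le\gamma.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:settle}
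For every $\gamma>0$, there is a random $\gamma$-settling time $T$ for the true instance with $\E[T]<\infty$.
\end{lemma}

Strong concavity reduces Lemma~\ref{lem:settle} to a case of the Baum--Katz theorem \cite{bk}. We prove that case too, by the stopping argument of Hoffmann-J{\o}rgensen \cite{hj}.

\noindent\textbf{Stopping rule:}
The first $M$ pulls visit each arm once. The stopping time $\tau_\delta$ is the first $t\ge M$ with $Z(t)\ge\beta(\delta,t)$, where
\[
Z(t)=t\,\psi\big(\bN(t)/t,\hbt(t)\big)
\]
as in \cite[Algorithm~1]{ebc}. Grouped by arm, the threshold is $\beta(\delta,t)=\log(1/\delta)+\sum_mb_m(t)$, with
\begin{align*}
b_m(t)={}&\log|\Theta|+\frac d2\log\frac{N_m(t)\,\mathcal{I}_m(\hbt_m(t))}{2\pi}\\
&-d\,W_m(t)+N_m(t)\,\kappa_m(\hbt_m(t)),\\
\kappa_m(\br)={}&\sum_{i=1}^d\max_{\pm}D_m(\br,\br\pm\epsilon\boldsymbol{e}_i),\\
W_m(t)={}&\E\log\Big(1-2Q\big(\epsilon\sqrt{\lambda_{\max}(V)}\big)\Big).
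\end{align*}
Here $Q$ is the standard normal tail function. The expectation is over $V$, the sum of $H_m(X,\hbt_m(t))$ over $N_m(t)$ independent draws $X\sim P_m(\cdot\mid\hbt_m(t))$. Put $\eta(\epsilon)=\max_m\sup_{\br\in\Theta}\kappa_m(\br)$.

\begin{lemma}\label{lem:path}
Let $\bt\in\Theta^M$ and $0<4\gamma<\psi^*-\eta(\epsilon)$. There is a constant $C\ge0$ such that every run with a $\gamma$-settling time $T$ for $\bt$ satisfies, for all $\delta\in(0,1)$,
\begin{equation}\label{eq:path}
\tau_\delta\le1+\frac{\log(1/\delta)+\psi^*T+C}{\psi^*-\eta(\epsilon)-4\gamma}.
\end{equation}
\end{lemma}

Lemma~\ref{lem:path} involves no probability. Against a fixed alternative, the accumulated evidence is linear in the pull counts, and the telescoping sum of Zinkevich \cite{zink} bounds it from below.

\noindent\textbf{Declaration rule:}
The output is $\mathcal{C}(\hbt(\tau_\delta))$.

Lemmas~\ref{lem:settle} and~\ref{lem:path} give the main theorem at once.

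\begin{theorem}\label{thm:main}
Under Assumptions 1--5, let $\epsilon>0$ satisfy $\eta(\epsilon)<\psi^*$. Then EBC has $\E[\tau_\delta]<\infty$ for every $\delta\in(0,1)$, and
\[
\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}\le\frac1{\psi(\bw^*,\bt)-\eta(\epsilon)}.
\]
\end{theorem}

\begin{remark}
The condition $\eta(\epsilon)<\psi^*$ is implicit in \cite[Theorem~3]{ebc}, whose bound is otherwise negative or undefined. Our proof uses nothing about single linkage, so it applies to any non-constant answer map $\mathcal{C}$ with finitely many values.
\end{remark}

\section{Error probability of EBC}
Theorem~2 of \cite{ebc} asserts that EBC is $\delta$-PC. Termination for $\eta(\epsilon)<\psi^*$ is part of Theorem~\ref{thm:main}. We prove the error bound for exponential families. As in \cite[proof of Lemma~10]{ebc}, $\epsilon$ is taken small.

\begin{theorem}\label{thm:pc}
In addition to Assumptions 1--5, suppose that
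\[
\log P_m(x\mid\br)=\ip{\br}{\boldsymbol{\phi}_m(x)}-F_m(\br)+h_m(x),
\]
with $\Theta$ in the interior of each natural parameter space. There is $\epsilon_0>0$, depending only on $\Theta$ and the families, such that for all $0<\epsilon\le\epsilon_0$, $\delta\in(0,1)$ and $\bt\in\Theta^M$,
\[
\Prob\big[\tau_\delta<\infty,\ \mathcal{C}(\hbt(\tau_\delta))\ne\mathcal{C}(\bt)\big]\le\delta.
\]
For Gaussian arms with known covariances, it suffices that $\Theta$ contain an axis-parallel cube of side $6\epsilon$.
\end{theorem}

Like \cite{ebc,mt,bregman}, we use the method of mixtures \cite{robbins}. The simplification is that the first three terms of $b_m(t)$ add up to at least $\log(|\Theta|/(2\epsilon)^d)$, which pays for restricting the mixture to one small cube.

Outside exponential families, $Z(t)$ can be far larger than the generalized log-likelihood ratio with which \cite{ebc} identifies it. The error bound can then fail however small $\epsilon$ is.

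\begin{theorem}\label{thm:false}
There is an instance satisfying Assumptions 1--5 such that, for every $0<\epsilon\le1/5$, we have $\eta(\epsilon)<\psi^*$ and EBC errs with probability at least $c_\epsilon\sqrt\delta$ for all $\delta\in(0,1)$, where $c_\epsilon>0$.
\end{theorem}

The instance is built on the two measuring instruments of Cox \cite{cox}. The statistic $Z(t)$ credits each sample with the average precision, even when all samples came from the poor instrument.

\section{Conclusion}
We derived the sample complexity bound of EBC from a deterministic inequality and one random time of finite mean. The bound holds for the whole class of distributions in \cite{ebc}. The error guarantee holds for exponential families and small $\epsilon$. Extending it to the whole class requires a different stopping rule.

\newpage
\onecolumn
\appendices
\begin{center}\Large\bfseries Technical Appendix\end{center}

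The norm $\|\cdot\|$ is Euclidean. We use two textbook maximal inequalities, valid for $x>0$. \emph{Kolmogorov:} if $\bR_j$ are the partial sums of i.i.d.\ centered vectors with $\E\|\bR_1\|^2=v$, then $\Prob[\max_{j\le n}\|\bR_j\|>x]\le nv/x^2$. \emph{Ville:} a non-negative martingale started at $1$ ever reaches $x$ with probability at most $1/x$.

\section{Proof of Lemma~\ref{lem:count}}
\begin{proof}
(a) Let $n=N_m(t)$. For each $s$ with $Mn^2<s\le t$, we have $N_m(s)\le n<\sqrt{s/M}$. So pull $s+1$ is forced and goes to an arm with at most $n$ earlier pulls. A run contains at most $M(n+1)$ such pulls. Hence $t\le Mn^2+M(n+1)\le M(n+1)^2$.

(b) The differences $N_j(s)-S_j(s)$ sum to zero over $j$. So if pull $s+1$ goes to arm $j$, then $N_j(s)<\sqrt{s/M}$ or $N_j(s)\le S_j(s)$. Applying this to the last pull of $j$ up to time $t$, if there is one, gives $N_j(t)-S_j(t)\le\sqrt t+1$. Now sum over $j\ne m$.
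\end{proof}

\section{Proof of Lemma~\ref{lem:settle}}
\begin{proof}
By Assumption~5, there is $r>0$ such that \eqref{eq:settle} holds for all $\bl$ whenever $\max_m\|\hbt_m(t)-\bt_m\|\le r$. Fix $m$, and put
\[
\bY_j=\nabla\log P_m(X_j^{(m)}\mid\bt_m),\qquad\bmu=\E\bY_1,\qquad\bR_n=\sum_{j\le n}(\bY_j-\bmu).
\]
For $\bu\in\Theta-\bt_m$ we have $\ip{\bmu}{\bu}\le0$, even if $\bt_m$ is a boundary point. Indeed, by concavity the difference quotients of $\log P_m(X_1^{(m)}\mid\cdot)$ at $\bt_m$ in direction $\bu$ increase to $\ip{\bY_1}{\bu}$ as the step $h$ decreases to $0$, and their means $-D_m(\bt_m,\bt_m+h\bu)/h$ are finite and non-positive.

Take $n=N_m(t)\ge1$ and $\bu=\hbt_m(t)-\bt_m$. Assumption~4 gives
\[
0\le\ell_{m,t}(\hbt_m(t))-\ell_{m,t}(\bt_m)\le\ip{\bR_n}{\bu}-\tfrac12n\sigma^2\|\bu\|^2,
\qquad\text{so}\qquad\|\bu\|\le\frac{2\|\bR_n\|}{n\sigma^2}.
\]
Let $c=\sigma^2r/20$ and $L_m=\sup\{n:\|\bR_n\|>10cn\}$, with $\sup\emptyset=0$. Then $\|\bu\|\le r$ whenever $N_m(t)>L_m$. By Lemma~\ref{lem:count}(a), we may take $T=M(1+\max_mL_m)^2$. It remains to show that $\E[L_m^2]<\infty$.

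Let $E_n=\{\max_{j\le n}\|\bR_j\|>5cn\}$, $\xi=\|\bR_1\|$ and $v=\E[\xi^2]$. Cut the walk into stages, each ending when the walk first gets farther than $cn$ from where that stage began. If the first $n$ increments have norm at most $cn$, then up to time $n$ a completed stage moves the walk by at most $2cn$, and an unfinished one by at most $cn$. In that case $E_n$ requires three stages to be completed by time $n$. By the strong Markov property and Kolmogorov's inequality,
\[
\Prob[E_n]\le n\,\Prob[\xi>cn]+\Big(\frac v{c^2n}\Big)^3.
\]
If $\|\bR_j\|>10cj$, then $E_n$ occurs for the power of two $n$ with $n/2<j\le n$. Summing two geometric series and using Assumption~2,
\[
\E[L_m^2]\le\sum_{n=1,2,4,\dots}n^2\,\Prob[E_n]\le\frac{2\,\E[\xi^3]}{c^3}+\frac{2v^3}{c^6}<\infty.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:path}}
\begin{proof}
Let $t>T$, and let $G$ be the maximum of $\|\bD\|$ on $\Theta^M\times\Theta^M$. Each $o(t)$ below is a deterministic sequence that does not depend on $\delta$, $T$, $\bl$ or the run.

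\emph{The clusters are correct after $T$.} If $\hbt(s)\in\Alt(\bt)$ for some $s>T$, then \eqref{eq:settle} with $\bl=\hbt(s)$ gives $\psi^*\le\ip{\bw^*}{\bD(\bt,\hbt(s))}\le\gamma$, which is false. Hence $\Alt(\hbt(s))=\Alt(\bt)$ for all $s>T$.

\emph{The statistic.} Fix $\bl\in\Alt(\bt)$ and put $\ba=\bD(\bt,\bl)$. For $s>T$, the point $\bl(s)$ lies in the closure of $\Alt(\bt)$, and $\bl$ is a candidate in the minimization that defines it. By \eqref{eq:settle}, these two facts give
\[
\ip{\bw^*}{\bg_s}\ge\psi^*-\gamma\qquad\text{and}\qquad\ip{\bw(s-1)}{\bg_s}\le\ip{\bw(s-1)}{\ba}+\gamma.
\]
Let $\Delta_s=\|\bw(s)-\bw^*\|^2\le2$. Projection is non-expansive, so $\Delta_s\le\|\bw(s-1)+\alpha_s\bg_s-\bw^*\|^2$. Expanding the square,
\[
\psi^*-2\gamma-\ip{\bw(s-1)}{\ba}\le\ip{\bw^*-\bw(s-1)}{\bg_s}\le\frac{\Delta_{s-1}-\Delta_s}{2\alpha_s}+\frac{\alpha_sG^2}2.
\]
Sum over $T<s\le t$. As $1/\alpha_s$ is non-decreasing, the right side sums to at most $1/\alpha_t+\frac12G^2\sum_{s\le t}\alpha_s=o(t)$. The entries of $\ba$ lie in $[0,G]$, so $\ip{\bS(t)}{\ba}\ge(t-T)(\psi^*-2\gamma)-o(t)$. Replacing $\bS(t)$ by $\bN(t)$ costs $o(t)$, by Lemma~\ref{lem:count}(b). Replacing $\ba$ by $\bD(\hbt(t),\bl)$ then costs at most $\gamma t$, by \eqref{eq:settle}. Taking the infimum over $\bl$,
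\[
Z(t)\ge t(\psi^*-3\gamma)-\psi^*T-o(t).
\]

\emph{The threshold.} Since $N_m(t)\ge1$, Assumption~4 gives $-W_m(t)\le-\log(1-2Q(\epsilon\sigma))$. With Assumption~3, this yields $\beta(\delta,t)\le\log(1/\delta)+t\eta(\epsilon)+o(t)$. Choose $C\ge0$ so that the last two $o(t)$ terms add up to at most $\gamma t+C$ for all $t$. Then, for every $t>T$,
\[
Z(t)-\beta(\delta,t)\ge t\big(\psi^*-\eta(\epsilon)-4\gamma\big)-\log(1/\delta)-\psi^*T-C.
\]
The fraction in \eqref{eq:path} is at least $T$. So this inequality applies at the first integer $t$ exceeding that fraction, where its right side is positive.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $0<4\gamma<\psi^*-\eta(\epsilon)$ and take $T$ from Lemma~\ref{lem:settle}. Neither $T$ nor $C$ depends on $\delta$. Taking expectations in \eqref{eq:path} shows that $\E[\tau_\delta]<\infty$ and $\limsup_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\le1/(\psi^*-\eta(\epsilon)-4\gamma)$. Let $\gamma\to0$.
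\end{proof}

\section{Proof of Theorem~\ref{thm:pc}}
\begin{proof}
\emph{Choice of $\epsilon$.} Let $\boldsymbol{U}$ be uniform on $B=[-3\epsilon/2,3\epsilon/2]^d$, and put $\Theta^+=\Theta+B$. For all small $\epsilon$, the set $\Theta^+$ lies in the interior of each natural parameter space, and
\begin{equation}\label{eq:small}
\frac{|B|}{|\Theta^+|}\ge\frac{(2\epsilon)^d}{|\Theta|},\qquad\E\,D_m(\br,\br+\boldsymbol{U})\le\kappa_m(\br)\quad\text{for all }m\text{ and }\br\in\Theta.
\end{equation}
The first inequality holds once $\Theta$ contains a translate of $2B$, because convexity then places $\Theta^+$ in a translate of $\frac32\Theta$. By Taylor's theorem, the two sides of the second are $(\frac38+o(1))\epsilon^2\operatorname{tr}\nabla^2F_m(\br)$ and $(\frac12+o(1))\epsilon^2\operatorname{tr}\nabla^2F_m(\br)$ as $\epsilon\to0$. This is uniform in $\br$, since $F_m$ is smooth near $\Theta$ and the trace is at least $d\sigma^2$. For Gaussian arms the $o(1)$ terms are zero.

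\emph{The threshold.} Fix $t\ge M$ and $m$, and write $n=N_m(t)$, $\hat\br=\hbt_m(t)$ and $\ell=\ell_{m,t}$. The Hessian does not depend on the sample, so $\lambda_{\max}(V)=n\mathcal{I}_m(\hat\br)$. The bound $1-2Q(y)\le2y/\sqrt{2\pi}$ gives
\begin{equation}\label{eq:b}
b_m(t)\ge\log\frac{|\Theta|}{(2\epsilon)^d}+n\kappa_m(\hat\br).
\end{equation}

\emph{The mixture.} Let $\Lambda_m(t)=|\Theta^+|^{-1}\int_{\Theta^+}e^{\ell(\br)-\ell(\bt_m)}\,d\br$. In an exponential family,
\[
\ell(\br)=\ell(\hat\br)+\ip{\nabla\ell(\hat\br)}{\br-\hat\br}-nD_m(\hat\br,\br).
\]
At $\br=\bt_m$ the linear term is non-positive, because $\hat\br$ maximizes $\ell$ on the convex set $\Theta$. At $\br=\hat\br+\boldsymbol{U}$ it has mean zero. So by \eqref{eq:small}, the average of $\ell(\br)-\ell(\bt_m)$ over $\hat\br+B$ is at least $nD_m(\hat\br,\bt_m)-n\kappa_m(\hat\br)$. Restrict the integral to this cube and apply Jensen's inequality, then \eqref{eq:small} and \eqref{eq:b}:
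\[
\log\Lambda_m(t)\ge\log\frac{|B|}{|\Theta^+|}+nD_m(\hat\br,\bt_m)-n\kappa_m(\hat\br)\ge nD_m(\hat\br,\bt_m)-b_m(t).
\]
If EBC stops at $t$ with wrong clusters, then $\bt\in\Alt(\hbt(t))$, so $\ip{\bN(t)}{\bD(\hbt(t),\bt)}\ge Z(t)\ge\beta(\delta,t)$. Hence $\prod_m\Lambda_m(t)\ge1/\delta$. This product is a mixture over $(\Theta^+)^M$ of likelihood ratios against $\bt$, so it is a non-negative martingale started at $1$. Ville's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:false}}
\begin{proof}
Take $d=1$, $M=3$, $K=2$ and $\Theta=[-1,1]$. A sample with parameter $\rho$ is a pair $(J,Y)$, where $J$ is uniform on $\{1,999\}$ and $Y\sim\mathcal{N}(\rho,1/J)$ given $J$. Up to a term free of $\rho$, the log-likelihood is $-J(Y-\rho)^2/2$. Assumptions 1--5 hold with $\sigma=1$, $\mathcal{I}_m=500$ and $D_m(\rho,\rho')=250(\rho-\rho')^2$. Thus $\eta(\epsilon)=250\epsilon^2\le10$.

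Let the true instance be $\bt=[-1,1,1]$, and let $\bt'=[-1,-1,1]$, which has different clusters. To change the clusters of either instance within $\Theta^3$, some coordinate must move by at least $1/2$. Uniform weights therefore give $\psi^*\ge250/12>20$ for both.

Call a sample of arm $m$ \emph{misleading} if $J=1$ and $\theta'_mY\ge1$. Under $\bt$, each sample is misleading with conditional probability at least $Q(2)/2>e^{-5}$, given the past. On a run with only misleading samples, $\hbt(t)=\bt'$ for all $t\ge3$, so $T=3$ is a $\gamma$-settling time for $\bt'$ for every $\gamma$. Apply Lemma~\ref{lem:path} to $\bt'$, with $\gamma$ chosen to make the denominator in \eqref{eq:path} equal to $10$. On such a run, EBC outputs $\mathcal{C}(\bt')$ by time $n=\lfloor\frac1{10}\log(1/\delta)+C'\rfloor$, where $C'$ depends on neither $\delta$ nor the run.

Whether EBC does so is determined by time $n$. It therefore errs whenever its first $n$ samples are misleading, which has probability at least $e^{-5n}\ge e^{-5C'}\sqrt\delta$.
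\end{proof}

\end{document}
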